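# The Power of Adaptive Scenario Selection in Multistage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a scenario decomposition method can gain by using the results of earlier subproblems to decide which scenario to solve next. We consider convex multistage programs with bounded decisions and costs, $n$ scenarios, and $d$ nonanticipative variables per scenario. Scenarios are accessible only through a subproblem solver, and we count calls to it. We give a deterministic greedy method that reaches accuracy $\varepsilon$ in cost and feasibility while solving each scenario $O(d^4\log^2(d/\varepsilon))$ times, whatever the tree. It uses $\sqrt n\,\mathrm{poly}(d,\log(1/\varepsilon))$ parallel rounds. Our main results show that no selection order fixed in advance comes close. For each $\theta>0$ there are arbitrarily large trees, with $d$ polylogarithmic in $n$, on which every deterministic method with a preassigned order needs $n^{3/2-\theta}$ solves in the worst case to reach an accuracy of order $n^{-1/2}$. The exponent $3/2$ is optimal. For randomized methods, including those that sample scenarios, we prove a bound of $n^{4/3-\theta}$. Consequently, no scenario decomposition method can guarantee a number of rounds polynomial in $d$, $\log n$ and $\log(1/\varepsilon)$.

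## 1 Introduction

Progressive hedging (PH) [17] attacks a multistage stochastic program by optimizing each of its $n$ scenarios separately, reconciling the results, and repeating. Nearly all the effort goes into the scenario subproblems, so it is natural to solve only some of them between reconciliations. There are three basic ways to choose which:

1. Follow a preassigned order, such as a cyclic one.
2. Sample scenarios at random, as in [2].
3. Select scenarios adaptively, using the results obtained so far.

Eckstein, Watson and Woodruff [9] developed asynchronous projective hedging (APH), whose convergence theory permits the third option. In their experiments, greedy selection used processors considerably better than PH, and its margin grew with the number of subproblems per processor. Their analysis does not address whether adaptive selection can achieve something that *no* method of the first two kinds can.

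This paper shows that it can. We treat the scenario solver as a black box, allow unlimited computation between solves, and assume convexity and boundedness. Let $d$ be the number of nonanticipative variables in one scenario. When $d$ and $\log(1/\varepsilon)$ may be as large as an arbitrary fixed power of $\log n$, we obtain the following worst-case exponents of $n$.

| Resource | Methods | Upper bound | Lower bound |
|---|---|---|---|
| Solves | adaptive selection | $1$ | $1$ (trivial) |
| Solves | preassigned order, deterministic | $3/2$ | $3/2$ |
| Solves | preassigned or sampled order, randomized | $3/2$ | $4/3$ |
| Parallel rounds | all deterministic | $1/2$ | $1/2$ |
| Parallel rounds | all randomized | $1/2$ | $1/3$ |

The lower bounds are the main contribution. They hold for linear feasibility problems in which every subproblem is small and the only coupling is nonanticipativity. They allow the method to choose any subproblem objective, so they cover PH under every penalty rule or acceleration scheme. They also put a price on the fairness condition of [5, 9], which asks that every scenario be solved once in every $M$ iterations. With $M$ fixed, this condition alone forces exponent $3/2$ on deterministic methods, however they select the other subproblems.

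The obstacle to proving such bounds is error growth. It is easy to arrange that each scenario reveals a key needed to make use of the next. Convexity, however, lets a method mix the correct key with incorrect ones. In low dimension, each scenario then multiplies the error that the method can get away with, and a long chain becomes easy to satisfy approximately. We use the branching of the tree to stop this growth. Each node sends different keys mostly to different children, so incorrect keys rarely meet the correct one. A node can then chain many subtrees together while amplifying errors no more than a single subtree does, and the construction can be repeated at every stage.

These are worst-case results. The powers of $d$ in our upper bound are large, we report no computations, and we prove nothing about the particular greedy heuristic of [9].

## 2 Related Work

APH is derived from the projective splitting framework of Combettes and Eckstein [5], and its selection heuristic comes from Johnstone and Eckstein [12]. Donkiewicz [8] reports experimental gains from informed subproblem selection in Benders decomposition.

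The closest upper bound is due to Dong, Jiang, Lee, Padmanabhan and Ye [7]. They minimize a sum of $n$ Lipschitz convex functions of $d$ variables each with $O(nd\log(nd/\varepsilon))$ adaptively allocated subgradient calls. Ghadiri *et al.* [10] extend this to weighted counts. As discussed in [7], interior-point methods with sampled barrier derivatives take about $\sqrt{nd}$ iterations, and their robust versions also use a number of calls nearly linear in $n$.

The orders $n$ and $\sqrt n$ in our upper bound thus have precedents, and the total in [7] depends much better on $d$. From [7] we take the idea of keeping inner and outer approximations of each block. Our method adds a bound for each individual scenario that does not involve $n$. It is also deterministic, which is needed to match our deterministic lower bound. Its determinant-increasing pivots resemble the construction of barycentric spanners [1], and one counting argument is in the spirit of Clarkson [4]. The lower bound in [7] is linear in $n$ and does not distinguish among selection rules.

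For finite sums in high dimension, Woodworth and Srebro [19] prove lower bounds for adaptive selection that are essentially attained by full sweeps or random sampling. In that regime adaptivity does not help. Lower bounds on parallel rounds for a single convex function [3, 6, 14] are at most polynomial in its dimension, and so give only polylogarithmic bounds for subproblems of our size. Grigoriadis and Khachiyan [11] and Klein and Young [13] bound the iterations of specified classes of price-directive methods.

Our constructions use three standard devices: resisting oracles [15], pointer chasing [16], and Shamir's secret sharing [18]. To our knowledge, the recursive control of error growth on a scenario tree and the resulting separations are new.

## 3 Notation and Problem Setup

Consider a finite scenario tree with leaves $i\in1..n$ and probabilities $\pi_i$. Let $z_i\in\mathbb R^d$ collect the decisions of scenario $i$ at all stages but the last. Let $\mathcal N$ be the subspace of vectors $z=(z_1,\dots,z_n)$ in which scenarios passing through a common node agree on that node's decisions. Let $P_i$ be the set of pairs $(z_i,c_i)$, with $c_i$ below a fixed cap, such that $z_i$ has a feasible completion in scenario $i$ with total cost at most $c_i$. The problem is

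$$v^*=\min\Big\{\sum_{i=1}^n\pi_ic_i \;\Big|\; z\in\mathcal N,\ (z_i,c_i)\in P_i\ \ \forall i\in1..n\Big\}.\tag{1}$$

**Assumption 1** *Problem (1) is feasible, and each $P_i$ is a closed convex subset of $[-1,1]^{d+1}$.*

Up to scaling, this is the model of [9] with the added requirement that costs be bounded. For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a pair $(z,c)$ such that $z\in\mathcal N$, $\sum_i\pi_ic_i\le v^*+\varepsilon$, and each $(z_i,c_i)$ lies within $\ell_\infty$ distance $\varepsilon$ of $P_i$.

A *method* is given the tree, the probabilities, the stage dimensions and $\varepsilon$. It learns about the $P_i$ only through *solves*. In a solve, it names a scenario $i$ and a lower semicontinuous function, and receives a minimizer of that function over $P_i$. It must work whichever minimizers are returned. The subproblems of PH and APH use the function $c_i+w^\top z_i+\frac\rho2\|z_i-\bar z\|^2$.

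A method is *nonadaptive* if the sequence of scenarios it solves, called its *schedule*, depends only on the given data and its random seed, if it has one. The objective of each solve may still depend on all earlier answers.

A *round* is a batch of at most one solve per scenario, all specified before any is answered. By inserting dummy solves, any method that uses $R$ rounds becomes a nonadaptive method that uses $nR$ solves.

## 4 Maintaining a Basis for One Scenario

Our method builds a solution by adding up small nonanticipative increments. This section describes how one scenario absorbs such increments while rarely being solved. We omit the index $i$, and set

$$D=d+2,\quad\delta=\frac\varepsilon2,\quad\Lambda=\frac{4D}\delta,\quad\eta=\frac1{32D^2},\quad\gamma=\frac\eta{16D},$$

$$S=\Big\lceil\frac{8D}\eta\log\frac{2\sqrt D(D+2\Lambda)}\delta\Big\rceil,\qquad\Gamma=\frac{12SD}\gamma .$$

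Let $K\subset\mathbb R^D$ be the convex cone generated by $\{1\}\times(P+[-\delta,\delta]^{d+1})$, and write $y\preceq y'$ when $y'-y\in K$. A *basis* is a nonsingular $D\times D$ matrix $V$ whose columns lie in $K$. Given a basis, define

$$w=V\mathbf 1,\qquad t(y)=\mathbf 1^\top V^{-1}y,\qquad O(V)=\{y\mid (V^{-1}y)_a\le2t(y)\ \ \forall a\in1..D\}.$$

Summing the inequalities that define $O(V)$ shows that $t\ge0$ on this cone. Since $\|\alpha\|_1=2\sum_a\alpha_a^+-\sum_a\alpha_a$ for every vector $\alpha$, each $y\in O(V)$ satisfies

$$t(y)\ge0,\qquad\|V^{-1}y\|_1\le4D\,t(y),\qquad y\preceq2t(y)\,w.\tag{2}$$

Call $V$ *certified* if $K\subseteq O(V)$. Each of the $D$ inequalities can be tested on $K$ by one solve with a linear objective. A failed test yields a vector $v\in K\setminus O(V)$.

**Proposition 2** *Given $v\in K\setminus O(V)$, one can construct a basis with the same $w$ for which $\log|\det V|$ is larger by at least $\eta/2$.*

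*Proof.* Let $\alpha=V^{-1}v$ and $t=t(v)$. Let $\alpha_b$ be the largest entry of $\alpha$, so that $\alpha_b>2t$, and put $\Delta=\alpha_b-t$.

If $\alpha_b\ge0$, then $\alpha_b<2\Delta$ and $\|\alpha\|_1\le(2D-1)\alpha_b+\Delta\le4D\Delta$. If $\alpha_b<0$, then $\Delta=\sum_{a\ne b}|\alpha_a|\ge\|\alpha\|_1/2$. In either case $\Delta>0$, and we may scale $v$ so that $\Delta=\eta$ and $\|\alpha\|_1\le4D\eta<1/2$.

Multiply column $a$ by $1-\alpha_a$ for every $a$, and then add $v$ to column $b$. The columns stay in $K$ and their sum does not change. The determinant is multiplied by $\prod_{a\neq b}(1-\alpha_a)$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, its logarithm grows by at least $\eta-16D^2\eta^2=\eta/2$. □

We call this operation a *pivot*. To *certify* a basis is to alternate the $D$ tests with pivots until all the tests pass.

One solve gives a point $\xi\in P$. We start from the basis with columns $(1,\xi)$ and $(1,\xi+\delta e_a)$, $a\in1..(D-1)$, and certify it. Let $w^0$ be its column sum. The scenario also keeps a *pending* vector $p$ and a *reserve* $g$, both initially zero.

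> **Algorithm 1: Accepting an increment $y\in O(V)$ with $t(y)\le\eta/2$**
>
> 1. Set $p\leftarrow p+y$. If $t(p)<\eta/2$, return.
> 2. Set $V\leftarrow V\,\mathrm{diag}(\mathbf 1+V^{-1}p)$, and then $p\leftarrow0$.
> 3. Set $g\leftarrow g+\gamma V\mathbf 1$, and then $V\leftarrow(1-\gamma)V$.
> 4. Add $g/S$ to a column $b$ with $(V^{-1}g)_b\ge0$, and set $g\leftarrow(1-1/S)g$.
> 5. Certify $V$.

An execution of lines 2–5 is a *refresh*. The column required in line 4 exists because $g$ and all the columns have positive first entries. The reserve keeps the basis from losing directions that it covered earlier, which is the content of part 3 below.

**Proposition 3** *Suppose that the first entries of the increments are nonnegative and sum to at most $2\Lambda$. Then:*

1. *There are at most $S$ pivots and refreshes in total, and hence at most $1+D(S+1)$ solves.*
2. *The sum of $w^0$ and all increments accepted so far lies in $K$.*
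3. *If $t$ and $t'$ belong to an earlier and a later certified basis, then $t'(y)\le\Gamma t(y)$ for all $y\in K$.*

*Proof.* We always have $p\in O(V)$ and $t(p)\le\eta$, so $\|V^{-1}p\|_1<1/2$ by (2). Thus $w+p\in K$, and the columns and the reserve remain in $K$. The sum $w+p+g$ always equals $w^0$ plus the increments, which proves part 2.

Line 2 increases $\log|\det V|$ by at least $t(p)-16D^2t(p)^2\ge\eta/4$. Line 3 decreases it by at most $2D\gamma=\eta/8$, and line 4 does not decrease it. Each refresh or pivot therefore gains at least $\eta/8$. Initially $|\det V|=\delta^{D-1}$. Every column has first entry at most $D+2\Lambda$, and hence Euclidean norm at most $2\sqrt D(D+2\Lambda)$. Hadamard's inequality now gives part 1.

For part 3, let $w$ and $w'$ be the two column sums. The first refresh after the earlier basis adds a vector $\succeq\gamma w/2$ to the reserve. Since $(1-1/S)^{S-1}>1/3$, we have $g\succeq\gamma w/6$ at every subsequent entry to line 4. Pivots preserve the column sum, so $w'\succeq\gamma w/(6S)$. By (2), any $y\in K$ then satisfies $y\preceq(12S/\gamma)\,t(y)\,w'$. Apply $t'$, which is nonnegative on $K$ and has $t'(w')=D$. □

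## 5 Deriving a Greedy Algorithm for Stochastic Programs

We run one copy of Algorithm 1 for each scenario. Given a target cost $\ell\in[-1,1]$, the increments $y_i=(\lambda,z_i,c_i)$ come from the linear program

$$\begin{array}{ll}\max&\dfrac\lambda\Lambda+\dfrac1n\sum_it_i(y_i)\\[6pt]\text{ST}&z\in\mathcal N,\quad\sum_i\pi_ic_i\le\ell\lambda,\quad0\le\lambda\le\Lambda,\\[2pt]&\|(z_i,c_i)\|_\infty\le\lambda,\quad y_i\in O(V_i),\quad t_i(y_i)\le\eta/2\qquad\forall i\in1..n.\end{array}\tag{3}$$

Its feasible set is compact and contains zero. Define

$$\bar s=\Big\lceil\log_2\frac{4\Gamma\Lambda D^2}{\eta\delta}\Big\rceil,\qquad J=1+\Big\lceil\sqrt n\Big(\frac{4\Gamma}\eta\big(2+(S+1)\eta\big)+S(\bar s+1)\Big)\Big\rceil .$$

> **Algorithm 2: Testing the target $\ell$**
>
> 1. Initialize and certify the basis of every scenario.
> 2. Repeat at most $J$ times:
>    - Solve (3), and pass $y_i$ to Algorithm 1 for each $i$.
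>    - If the sum $\Lambda'$ of the values of $\lambda$ so far is at least $\Lambda$, return the sum of the vectors $(z,c)$ so far, divided by $\Lambda'$.
> 3. Report failure.

An iteration solves exactly those scenarios whose score $t_i(p_i)$ has reached $\eta/2$. No fairness rule is imposed.

**Proposition 4** *Any pair $(\bar z,\bar c)$ returned by Algorithm 2 satisfies $\bar z\in\mathcal N$ and $\sum_i\pi_i\bar c_i\le\ell$, and each $(\bar z_i,\bar c_i)$ is within $\varepsilon$ of $P_i$. If $\ell\ge v^*$, the algorithm does not fail.*

*Proof.* The values of $\lambda$ sum to at most $2\Lambda$, so Proposition 3 applies. The first two properties are inherited from (3). By Proposition 3(2),

$$w_i^0+\Lambda'(1,\bar z_i,\bar c_i)=(D+\Lambda')(1,\xi_i)$$

for some $\xi_i$ within $\delta$ of $P_i$. Since $\|w_i^0\|_\infty\le2D$ and $\|\xi_i\|_\infty\le2$, the point $(\bar z_i,\bar c_i)$ is within $4D/\Lambda=\delta$ of $\xi_i$.

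Now suppose $\ell\ge v^*$, and let $y_i^*=(1,z_i^*,c_i^*)\in K_i$ come from an optimal solution. Let $\tau_i$ be the least value of $t_i(y_i^*)$ over the certified bases used so far. It never increases, and Proposition 3(3) gives

$$\tau_i\le t_i(y_i^*)\le\Gamma\tau_i .$$

The coordinates of $y_i^*$ in the starting basis are at most $2D/\delta$. Hence $y_i^*\preceq(2D/\delta)w_i^0$ and $\tau_i\le2D^2/\delta$. For $s\in0..\bar s$, define

$$\lambda_s=2^{-s}\Lambda,\qquad H_s=\{i\mid\Gamma\lambda_s\tau_i>\eta/2\}.$$

Each $H_s$ can only shrink as the algorithm proceeds, and $H_{\bar s}$ is empty. In a given iteration, let $s$ be the least index with $|H_s|<\sqrt n$. Call $i$ *binding* if $t_i(y_i)=\eta/2$ in the computed solution of (3). Every binding scenario is refreshed in that iteration. There are two cases.

*Some member of $H_s$ is binding.* From the first time that $|H_s|<\sqrt n$, the set $H_s$ stays within a fixed set of fewer than $\sqrt n$ scenarios, each of which is refreshed at most $S$ times. Summing over $s$, this case occurs at most $(\bar s+1)S\sqrt n$ times.

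*No member of $H_s$ is binding.* The vector $\lambda_sy^*$ satisfies all the constraints of (3), except possibly $t_i(y_i)\le\eta/2$ for $i\in H_s$. Those constraints are slack at the optimum. A short move from the optimum toward $\lambda_sy^*$ is therefore feasible, and so the optimal value is at least the value at $\lambda_sy^*$.

If $s=0$, that value is at least $1$. Otherwise $H_{s-1}$ has at least $\sqrt n$ members, each with $t_i(\lambda_sy_i^*)>\eta/(4\Gamma)$. Either way, the optimal value is at least $\eta/(4\Gamma\sqrt n)$. On the other hand, each scenario accumulates a score of at most $\eta$ between refreshes, so the optimal values of all the iterations sum to at most $2+(S+1)\eta$.

The two cases together account for fewer than $J$ iterations. □

**Theorem 5** *Under Assumption 1, a deterministic method finds an $\varepsilon$-solution while solving each scenario $O(d^4\log^2(d/\varepsilon))$ times, always with a linear objective. It uses $O(\sqrt n\,d^{14}\log^4(d/\varepsilon))$ rounds.*

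*Proof.* Run Algorithm 2 with $\ell=1$, and then bisect $[-1,1]$, lowering the upper end after a success and raising the lower end after a failure. By Proposition 4, the lower end never exceeds $v^*$. After $\lceil\log_2(2/\varepsilon)\rceil$ bisections, the last pair returned is an $\varepsilon$-solution.

We have $S=O(d^3\log(d/\varepsilon))$ and $J=O(\sqrt n\,d^{10}\log^2(d/\varepsilon))$. Each test solves each scenario $O(DS)$ times. The refreshes within an iteration can proceed in parallel, so each test takes $O(JDS)$ rounds. □

Because the objectives are linear, $P_i$ may be the convex hull of a mixed-integer scenario set. Every failed test then proves a valid lower bound for the mixed-integer program.

## 6 Passing Keys through a Scenario Tree

We now build the framework shared by both lower bounds. Fix an integer $\kappa\ge1$, and let $T$ be an even integer that is sufficiently large in terms of $\kappa$. Set

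$$L=T^\kappa,\qquad R=2^{12}L^2,\qquad B\in\{T^2,\,LT^2\},\qquad b=BR,\qquad n=b^T,\qquad q=T^2 .$$

The tree is the complete $b$-ary tree of height $T$, with equally likely leaves. We take $\varepsilon=1/(200\sqrt n)$. Note that $\log n=O(T\log T)=o(T^2)$.

### 6.1 Keys, Ports and Routes

A *key* is an element of a prime field $F$ with $n^5\le|F|\le2n^5$. Choose codewords $e(u)\in\{\pm1\}^q$ such that $e(u)^\top e(v)\le q/2$ whenever $u\ne v$. A random choice works with positive probability, because $|F|^2e^{-q/8}<1$.

If $\|a\|_\infty\le\mu$, say that the key $u$ is *near* $(\mu,a)$ when $\mu-e(u)^\top a/q<\mu/4$. At most one key is near a given pair, since $\|e(u)+e(v)\|_1\le3q/2$ for $u\neq v$.

Every node has a *port* $(\mu,a,a')\in\mathbb R^{1+2q}$. The decision variables of a non-leaf node are the ports of its children, and the root also decides its own port. Thus

$$d=(Tb+1)(2q+1)\le(\log n)^{3\kappa+6}.$$

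A *route* $\omega$ at a non-leaf node $N$ assigns an *entry key* and an *exit key* to $N$ and to at most $LB$ of its children, which it is said to *use*. Its vector $y(\omega)$ lists the ports of $N$ and its children. A node with keys $(u,v)$ gets the port $(1,e(u),e(v))$, and an unused child gets the port $0$.

An instance specifies a finite family $\Omega_N$ of routes for each non-leaf node. It also specifies a set of *active* nodes, each with a *true* entry key and exit key. The root is active. Each active non-leaf node has a *true route* $\omega_N^*\in\Omega_N$ that carries its true keys. The children used by this route are active, and the route gives their true keys. No other nodes are active.

For an active node $N$ with true keys $(u,v)$, define the following linear function of its port:

$$\sigma_N=\Big(\mu-\frac{e(v)^\top a'}q\Big)-8\Big(\mu-\frac{e(u)^\top a}q\Big).$$

The two parenthesized terms are the *exit error* and the *entry error*. The polytope $P_i$ is defined by $c_i=0$ and the following constraints:

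- **C1.** The root port has $\mu=1$ and $a=e(u)$, where $u$ is the root's true entry key.
- **C2.** For each non-leaf ancestor $N$ of $i$, the ports of $N$ and its children form a point of $\mathrm{conv}(\{0\}\cup\{y(\omega)\mid\omega\in\Omega_N\})$.
- **C3.** If leaf $i$ is active, then $\sigma_i\le0$.

Giving active nodes their true keys and all other nodes the zero port satisfies every constraint, so Assumption 1 holds. Under C2 an exit error is at most $2\mu$. Consequently,

$$\text{C3 follows from C2 unless the leaf's true entry key is near its pair }(\mu,a).\tag{4}$$

### 6.2 Errors Do Not Compound

Consider a child used by both a route $\omega$ and the true route. It is a *collision* if the two routes give it different entry keys. It is a *conflict* if they give it the same entry key and different exit keys. Call an instance *separated* if the following hold at every active non-leaf node $N$:

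- **S1.** Every $\omega\in\Omega_N$ has at most $B/256$ collisions.
- **S2.** Every $\omega\in\Omega_N\setminus\{\omega_N^*\}$ that gives $N$ its true entry key has at least $B/4$ conflicts.

**Proposition 6** *Take an $\varepsilon$-solution $z$ of a separated instance, and let $\hat a$ be the part $a'$ of its root port, clipped to $[-1,1]^q$. Then the root's true exit key is near $(1,\hat a)$.*

*Proof.* We show by induction that every active node $N$ of height $h$ satisfies

$$\sigma_N(z)\le\varepsilon_h:=18(65L)^h\varepsilon .$$

Moving a port by $\varepsilon$ in the $\ell_\infty$ norm changes $\sigma_N$ by at most $18\varepsilon$. Together with C3, this settles the case $h=0$.

For $h\ge1$, the ports of $N$ and its children are within $\varepsilon$ of a point $y=\sum_\omega\beta_\omega y(\omega)$ with $\beta\ge0$. Let $\Sigma$ be the sum of the functions $\sigma_j$ over the active children $j$. The induction hypothesis gives

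$$\Sigma(y)\le LB(\varepsilon_{h-1}+18\varepsilon)\le2LB\varepsilon_{h-1}.$$

In $\Sigma(y(\omega))$, a conflict contributes at least $1/2$, a collision at least $-16$, and any other child zero. Let $\beta'$ be the total weight of the routes that give $N$ a false entry key, and let $\beta''$ be the total weight of the remaining routes other than $\omega^*_N$. By S1 and S2, routes of the first kind have $\Sigma\ge-B/16$, and routes of the second kind have $\Sigma\ge B/16$. Hence

$$\beta''-\beta'\le32L\varepsilon_{h-1}.$$

At $y$, the entry error of $N$ is at least $\beta'/2$ and its exit error is at most $2(\beta'+\beta'')$. Therefore $\sigma_N(y)\le2(\beta''-\beta')\le64L\varepsilon_{h-1}$. Adding $18\varepsilon$ completes the induction.

Since $b\ge(65L)^2$, we have $\varepsilon_T\le18\sqrt n\,\varepsilon$. By C1, the root's entry error at $z$ is at most $2\varepsilon$. Its true exit key $v$ thus satisfies $1-e(v)^\top\hat a/q\le\varepsilon_T+18\varepsilon<1/4$. □

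### 6.3 Dividing the Schedule

Let $C_h=(Lb/16)^h$, and note that $C_T=n(L/16)^T\le n^2$. Fix a schedule of fewer than $C_T$ solves. A solve is *below* $N$ if its scenario passes through $N$.

Both constructions fix the true keys gradually. A node of height $h$ may be *opened* for an interval of the schedule that contains fewer than $C_h$ solves below it. Its entry key is fixed at the start of the interval, and its exit key only at the end. The root is opened for the whole schedule, and its exit key is fixed after the method has produced its output. Since $C_0=1$, a leaf is never solved while it is open.

The interval of an open non-leaf node $N$ is divided, by a fixed rule, into $L$ consecutive and possibly empty *steps*. Each step contains at most $bC_{h-1}/16$ solves below $N$. A child is *overloaded* in a step if at least $C_{h-1}$ of these solves are below it. At most $b/16$ children are overloaded, and any other child may be opened for that step.

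We will use one tail bound twice. Suppose that $Y$ counts the successes in at most $2LB$ trials, each with conditional success probability at most $2L/R$. Then $\mathbb E\,2^Y\le(1+2L/R)^{2LB}\le e^{B/1024}$, so

$$\Pr\{Y>B/256\}\le e^{-B/600}.\tag{5}$$

## 7 Lower Bounds for Nonadaptive Selection

### 7.1 Deterministic Methods

**Theorem 7** *For every $\theta>0$ there are a constant $C$ and arbitrarily large trees with $n$ scenarios, at most $\log n$ stages and $d\le(\log n)^C$ that have the following property. Every deterministic nonadaptive method that makes fewer than $n^{3/2-\theta}$ solves fails to find a $1/(200\sqrt n)$-solution of some polyhedral instance satisfying Assumption 1.*

*Proof.* Take $B=T^2$. As $T\to\infty$, the ratio $\log C_T/\log n$ tends to $1+\kappa/(2\kappa+2)$. By taking $\kappa$ large, it suffices to defeat methods that make fewer than $C_T$ solves.

A route consists of keys $u_1,\dots,u_{L+1}$ and disjoint sets $J_1,\dots,J_L$ of $B$ children each. It gives the node the keys $(u_1,u_{L+1})$, and gives each child in $J_k$ the keys $(u_k,u_{k+1})$.

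*Answering solves.* Each non-leaf node keeps a list of *stored* routes, initially empty. Its current family $\Omega_N$ consists of the stored routes together with all routes that agree with whatever has been fixed of its true route. Constraint C3 is imposed on a leaf once both of its true keys are fixed.

We answer each solve by minimizing over the current $P_i$. For each non-leaf ancestor $N$ of $i$, we then express the answer as a convex combination as in C2, and store the routes that appear. By Carathéodory's theorem, we can do so while storing at most $n^3$ routes during the entire run.

*Fixing the true routes.* Whenever a new key is needed, we choose a *fresh* one: it appears in no stored route, and it is not near the leaf pair $(\mu,a)$ of any earlier answer. The root's exit key must also not be near the pair $(1,\hat a)$ of the method's output. These conditions exclude fewer than $n^5$ keys.

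At the start of step $k$ of an open node, $u_k$ has just been fixed. We pick the members of $J_k$ one at a time, uniformly among the children that are neither overloaded nor previously picked, and open them for this step. At the end of the step we fix $u_{k+1}$, which is their exit key. For $k=L$, this is the node's own exit key, which is being fixed at the same moment.

*Consistency.* The sets $P_i$ only shrink. They are never empty, because the true routes can always be completed. Each answer satisfies the final version of C2 because its routes were stored. An answer given before C3 was imposed on its leaf was given before that leaf's entry key was chosen, so it satisfies C3 by freshness and (4). Every answer is therefore a minimizer over the final $P_i$.

*Separation.* The final family of an active node consists of its true route and its stored routes. A route stored before the node was opened has a false entry key. A route stored during step $k$ agrees with the true route on $u_1,J_1,\dots,u_k,J_k$ but not on $u_{k+1}$, so it has at least $B$ conflicts. A route stored after the node's interval is the true route. This proves S2.

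A stored route can collide only at children picked after it was stored. There are at most $LB$ such picks, each from at least $b/2$ candidates. Each pick thus hits a child used by the route with conditional probability at most $2LB/b=2L/R$. By (5), S1 fails with probability at most $n^3e^{-B/600}<1$.

Some outcome of the picks therefore gives a separated instance. By Proposition 6 and the choice of the root's exit key, the output is not an $\varepsilon$-solution of that instance. □

### 7.2 Randomized Methods

Against a randomized method, the instance cannot be tailored to the run. We therefore need a single family of routes that is separated whichever route is true, which costs a factor of $L$ in the branching. We also cannot avoid overloaded children, so we prevent them from disclosing the next key.

**Theorem 8** *For every $\theta>0$ there are a constant $C$ and arbitrarily large trees with $n$ scenarios, at most $\log n$ stages and $d\le(\log n)^C$ that have the following property. For every randomized nonadaptive method that makes fewer than $n^{4/3-\theta}$ solves, there is a polyhedral instance satisfying Assumption 1 on which it finds a $1/(200\sqrt n)$-solution with probability at most $1/n$.*

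*Proof.* Take $B=LT^2$. Now $\log C_T/\log n$ tends to $1+\kappa/(3\kappa+2)$, so it again suffices to consider fewer than $C_T$ solves.

*Hashing.* Arrange the children of each node in $B$ rows of $R$. A *label* is a pair $(k,u)\in(1..L)\times F$. We let each label *mark* one child in every row, in such a way that:

- **H1.** For any $2L$ distinct labels, at most $B/256$ children are marked by more than one of them.
- **H2.** For any set of at most $b/16$ children, fewer than $b$ labels have more than $B/2$ of their marks in the set.

Choose all the marks independently and uniformly. For $2L$ given labels, reveal the marks one at a time and count the repetitions. By (5), H1 fails with probability at most $(L|F|)^{2L}e^{-B/600}=o(1)$.

The number $Y$ of marks that a given label places in a given set as in H2 satisfies $\mathbb E\,2^Y\le e^{B/16}$, so $\Pr\{Y>B/2\}\le e^{-B/4}$. Thus H2 fails with probability at most $(2L|F|e^{-B/4})^b=o(1)$. Fix marks with both properties.

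*Routes.* A route consists of a key $u_1$ and polynomials $f_1,\dots,f_L$ over $F$ of degree at most $B/2$. Set $u_{k+1}=f_k(0)$. The node receives the keys $(u_1,u_{L+1})$. For $k=1,\dots,L$ in turn and each row $\rho\in1..B$, the child in row $\rho$ marked by $(k,u_k)$ receives the keys $(u_k,f_k(\rho))$, unless the route has already used it. Every $\Omega_N$ is the family of all such routes.

Every instance with these families is separated. A collision is marked by two distinct labels of the two routes, so H1 gives S1. For S2, let $k$ be the first index at which the polynomials of the two routes differ. Both routes use the same children for index $k$, and by H1 there are at least $B-B/256$ of them. The two polynomials agree in at most $B/2$ rows, which leaves at least $B/4$ conflicts.

*The random instance.* Give the root independent uniform keys. At an active non-leaf node with true keys $(u_1,u_{L+1})$, draw $u_2,\dots,u_L$ independently and uniformly, and draw each $f_k$ uniformly subject to $f_k(0)=u_{k+1}$.

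The solver first minimizes without C3, breaking ties by a fixed rule. It returns the resulting point if that point lies in $P_i$. Otherwise it minimizes over $P_i$, again by a fixed rule.

*Deferring the draws.* Fix the method's seed, and hence its schedule. We generate the same distribution of instances gradually.

At the start of step $k$ of an open node, $u_k$ has just been drawn, and it determines the children used in this step. Suppose that at most $B/2$ of them are overloaded. Any $B/2$ values of $f_k$ at nonzero points are independent and uniform whatever $f_k(0)$ may be. We may therefore draw the exit keys of the overloaded children, and then everything in their subtrees, without drawing $u_{k+1}$. We open the other children used in the step.

At the end of the step, we draw $u_{k+1}$ uniformly, or receive it as the node's exit key if $k=L$. We then draw $f_k$ conditionally on its known values, which supplies the exit keys of the open children. By induction on height, the law of everything drawn while a node is open does not depend on its exit key. This procedure thus has the required distribution. A solve of a leaf that is not yet active is answered without C3.

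Every true entry key in the tree is a copy of a key drawn uniformly at the moment that node becomes active. There are at most $n$ such draws. Call a draw *bad* in either of two cases:

- The key is near the leaf pair $(\mu,a)$ of an earlier answer.
- The key makes some node that starts a step at this moment use more than $B/2$ overloaded children.

The first case covers at most $n^2$ keys. For each node that might start a step, the set of overloaded children is determined before the draw, so by H2 the second case covers at most $nb\le n^2$ keys. If a bad draw occurs, we complete the instance from its conditional distribution and concede success. This happens with probability at most $2n^3/|F|$.

If no draw is bad, then (4) shows that all the answers agree with those of the solver for the completed instance. The root's exit key is drawn uniformly after the output has been produced. By Proposition 6, the overall success probability is at most $(2n^3+1)/|F|\le1/n$.

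Neither the distribution nor the solver depends on the seed. Averaging over seeds gives the required instance. □

### 7.3 Rounds, Fairness and Processors

**Corollary 9** *Fix $\theta>0$ and let $\varepsilon=1/(200\sqrt n)$. The following hold in the worst case on the trees of Theorem 7.*

1. *Every deterministic method, adaptive or not, needs at least $n^{1/2-\theta}$ rounds.*
2. *Every deterministic method that solves each scenario at least once in every $M$ consecutive rounds needs at least $n\lfloor n^{1/2-\theta}/M\rfloor$ solves.*
3. *Suppose that there are $r\le n$ processors, any processor can perform any solve in unit time, and coordination is free. The method of Theorem 5 takes time $(n/r+\sqrt n)(\log n)^{O(1)}$, whereas every deterministic nonadaptive method takes time at least $n^{3/2-\theta}/r$.*

*On the trees of Theorem 8, every randomized method that uses fewer than $n^{1/3-\theta}$ rounds has success probability at most $1/n$ on some instance.*

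*Proof.* The statements about rounds follow from Theorems 7 and 8 by inserting dummy solves, as in Section 3. Part 2 follows from part 1. For part 3, a round with $m$ solves takes time $\lceil m/r\rceil$. Summing over the rounds of Theorem 5 gives the upper bound, and Theorem 7 gives the lower bound. □

Inserting dummy solves into the method of Theorem 5 gives a deterministic nonadaptive method with $n^{3/2}\,\mathrm{poly}(d,\log(1/\varepsilon))$ solves. The exponent in Theorem 7 is therefore optimal, as is the exponent in part 1.

Each iteration of APH is one round, so part 2 applies to it under every deterministic selection rule that satisfies the fairness condition of [9]. Part 3 shows a gain from adaptivity of roughly $\min\{n/r,\sqrt n\}$. This gain grows with the number of subproblems per processor, which is also the trend observed in [9].

## 8 Possible Further Work

For randomized methods, the exponent for rounds lies between $1/3$ and $1/2$, and we have not determined it. It would also be useful to bring the dependence on $d$ in Theorem 5 close to that of [7], and to allow the coordinator to continue while refreshes are in progress. Finally, our selection rule requires the linear program (3) at each iteration. Whether a rule as inexpensive as that of APH can achieve a nearly linear number of solves remains open.

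## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 74(1):97–114, 2008.

[2] G. Bareilles, Y. Laguel, D. Grishchenko, F. Iutzeler, and J. Malick. Randomized progressive hedging methods for multi-stage stochastic programming. *Ann. Oper. Res.*, 295(2):535–560, 2020.

[3] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. Preprint 1906.10655, arXiv, 2019.

[4] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2):488–499, 1995.

[5] P. L. Combettes and J. Eckstein. Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions. *Math. Program.*, 168:645–672, 2018.

[6] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. Preprint 1811.01903, arXiv, 2018.

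[7] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. Preprint 2208.03811, arXiv, 2022.

[8] T. Donkiewicz. Adaptive subproblem selection in Benders decomposition for survivable network design problems. Preprint 2604.09031, arXiv, 2026.

[9] J. Eckstein, J.-P. Watson, and D. L. Woodruff. Projective hedging algorithms for distributed optimization under uncertainty. Preprint, April 2022.

[10] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. In *Proc. STOC*, 2024. arXiv 2403.19146.

[11] M. D. Grigoriadis and L. G. Khachiyan. Coordination complexity of parallel price-directive decomposition. *Math. Oper. Res.*, 21(2):321–340, 1996.

[12] P. R. Johnstone and J. Eckstein. Projective splitting with forward steps. *Math. Program.*, 191:631–670, 2022.

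[13] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 44(4):1154–1172, 2015.

[14] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10(4):451–463, 1994.

[15] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22(1):211–219, 1993.

[17] R. T. Rockafellar and R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.*, 16(1):119–147, 1991.

[18] A. Shamir. How to share a secret. *Commun. ACM*, 22(11):612–613, 1979.

[19] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29*, 2016.
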